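# Reversible Additive Noise Models and the Consistent Losses of Nonlinear Causal Discovery

Claude

*Autonomous unpublished manuscript*

## Abstract

Differentiable causal discovery fits an additive noise model (ANM) by minimizing a loss of the residuals. Dependence measures are valid losses, but it has been unclear which losses are valid for a given noise distribution, even in the case of the mean squared error (MSE). We answer this question through a reversal theorem. Given two noise densities, some stationary finite-variance process is exactly an ANM with the first noise forward and the second noise backward if and only if the two have the same entropy. In one dimension the process is explicit and 1-dependent. By truncating such processes we determine, for every class of noise distributions, all consistent losses that are additive over independent systems and semicontinuous. Up to a term that does not depend on the fit, they are the goodness-of-fit criteria for the noise model. In particular, the MSE is consistent exactly for Gaussian noise whose variance does not decrease along edges. With identically distributed noise, its worst-case failure factor is the ratio of entropy power to variance.

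## 1. Introduction

Observational data reveal causal direction only under assumptions on how they were generated. In an ANM, the assumption is that noise enters additively and independently of the causes. This usually singles out one directed acyclic graph (DAG) (Hoyer et al., 2008; Peters et al., 2014). Differentiable methods search for that DAG by minimizing a loss of the regression residuals under an acyclicity constraint (Zheng et al., 2018).

Yao et al. (2026), extending Berrevoets et al. (2025), show that a joint dependence measure is a valid loss for identifiable nonlinear ANMs. They also exhibit a failure of the MSE, and observe that the condition for its consistency in nonlinear ANMs is not fully known. Both points belong to one question: *if the noise is known to lie in a given class, which losses are valid?* In linear models a little knowledge goes a long way, since equal variances make the MSE valid for any shape of noise (Loh & Bühlmann, 2014).

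To answer the question, one must know what the residuals can look like in a wrong causal order. One constraint is evident: their joint entropy equals that of the noise. We show that in large systems this is the only constraint. Any noise distribution can be turned into any other of equal entropy by reversing a suitable ANM, and in the infinite limit the reversal is exact.

**Related Works:** Known results describe reversibility as exceptional. Smooth bivariate ANMs are reversible only for a short list of noise families (Zhang & Hyvärinen, 2009), and causal ARMA processes with a nontrivial autoregressive part only for Gaussian noise (Weiss, 1975; Peters et al., 2009). The closest antecedent of our construction is the unit-root moving average $\varepsilon_t+\varepsilon_{t-1}$, whose noise can be recovered from either side (Brockwell & Davis, 1991). Chan & Tong (2010) study local invertibility of nonlinear moving averages. We need global invertibility at the critical point, without smoothness.

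On the side of losses, the validity of entropy and likelihood scores is known (Kpotufe et al., 2014; Nowzohour & Bühlmann, 2016). Schultheiss & Bühlmann (2023) show that Gaussian scoring with flexible regression typically fails on linear non-Gaussian data, and Chen et al. (2023) give failures of least squares. Chang & Kim (2025) prove that the MSE is valid for *linear* Gaussian models with nondecreasing variances. These works each examine a particular loss.

Our proofs borrow ideas from other fields. The state recursion resembles posterior matching (Shayevitz & Feder, 2011) and bits-back coding (Townsend et al., 2019). The entropy bound is in the spirit of Ruelle (1978), and its counting step is related to the coupling bounds of Han & Hoshi (1997) and Cicalese et al. (2019). The two main statements are analogous to the theorem of Ornstein (1970) and to the characterization of completely passive states (Pusz & Woronowicz, 1978).

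**Contributions:**

1. We prove that two noise distributions on $\mathbb R^p$ are the forward and backward noise of one stationary process if and only if their entropies agree.
2. We characterize the consistent losses for every noise class, including a single known distribution. The losses need not decompose over variables. Every inconsistent loss already fails on an identifiable sigmoid-network model with at most two parents per node.
3. We give the exact consistency condition for the MSE and the exact size of its worst failure.

## 2. Preliminaries

**Notations:** $H$ is differential entropy, $I$ is mutual information, and $W_2$ is the quadratic Wasserstein distance. $\mathcal P_d$ is the set of laws on $\mathbb R^d$ with a density, finite second moment and finite entropy, with the topology of $W_2$. We identify a law with its density, and apply functionals of laws to random vectors.

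**Additive Noise Models and Fits.** An ANM consists of a DAG and equations

$$X_j=f_j(\mathbf{PA}_j)+\varepsilon_j,\qquad j=1,\dots,d,$$

with independent noise variables $\varepsilon_j\sim\mu_j\in\mathcal P_1$. A *fit* consists of any DAG on the same nodes and functions $F_j$ of the parents in that DAG. Its residual vector is $R=X-F(X)$. All $f_j$ and $F_j$ are Borel and square-integrable under the law of $X$.

By acyclicity and Fubini's theorem, $x\mapsto x-F(x)$ is a bijection that preserves Lebesgue measure. Hence every fit satisfies

$$H(R)=H(X)=H(\varepsilon).\tag{1}$$

We call an ANM *identifiable* if every fit with independent residuals has $F(X)=f(X)+\text{const}$ almost surely.

**Consistent Losses.** A loss is a function $L:\bigcup_d\mathcal P_d\to\mathbb R$. It is *consistent for* a nonempty class $\mathcal N\subset\mathcal P_1$ if $L(\varepsilon)\le L(R)$ for every ANM with all $\mu_j\in\mathcal N$ and every fit. This asks only that the truth be a population minimizer.

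**Forward and Backward Noise.** Let $(X_t)_{t\in\mathbb Z}$ be a stationary process in $\mathbb R^p$ with finite second moments. It has *forward noise* $\mu$, respectively *backward noise* $\nu$, if

$$
\begin{aligned}
X_t&=f(X_{t-1},X_{t-2},\dots)+\varepsilon_t, &&\varepsilon_t\sim\mu\text{ independent of }X_{<t},\\
X_t&=g(X_{t+1},X_{t+2},\dots)+\zeta_t, &&\zeta_t\sim\nu\text{ independent of }X_{>t},
\end{aligned}
$$

for a Borel $f$, respectively $g$. Each line describes an ANM on an infinite DAG with i.i.d. noise.

*Example* 2.1. Let $\varepsilon_t$ be i.i.d. uniform on $[-\frac12,\frac12]$, let $\Phi$ be the standard normal distribution function, and put

$$X_t=\varepsilon_t+(2\pi e)^{-1/2}\,\Phi^{-1}\!\left(\varepsilon_{t-1}+\tfrac12\right).$$

By Theorem 3.1 below, regression on the past leaves i.i.d. uniform residuals of variance $1/12\approx0.083$. Regression on the future leaves i.i.d. *Gaussian* residuals of variance $1/(2\pi e)\approx0.059$. Independence cannot tell the directions apart, and the MSE prefers the wrong one although all noise variances are equal.

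## 3. Reversibility and consistency

In this section we state the results. The construction is in Section 4 and the proofs are in Appendix C.

### 3.1. Entropy decides reversibility

**Theorem 3.1.** *Let $\mu,\nu\in\mathcal P_p$. A stationary process with finite second moments, forward noise $\mu$ and backward noise $\nu$ exists if and only if*

$$H(\mu)=H(\nu).$$

*It can be chosen so that neither mechanism is constant. For $p=1$, one such process is*

$$X_t=\varepsilon_t+T(\varepsilon_{t-1}),\tag{2}$$

*where the $\varepsilon_t$ are i.i.d. with law $\mu$ and $T$ is the nondecreasing map that transports $\mu$ to $\nu$.*

*Remark* 3.2. No smoothness or support condition is needed. Taking $\nu$ Gaussian shows that every $\mu\in\mathcal P_1$ drives a process whose reversal is exactly an equal-variance Gaussian ANM. Thus no assumption on the shape of the true noise rules out a reversed model once memory is unrestricted.

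The next result is the version for finite graphs.

**Corollary 3.3.** *Let $\mu=\mu_1\otimes\dots\otimes\mu_p$ and $\nu$ belong to $\mathcal P_p$. There are ANMs with noise law $\mu^{\otimes n}$ and fits with residuals $R^{(n)}$ such that*

$$W_2^2\big(R^{(n)},\nu^{\otimes n}\big)=o(n)$$

*if and only if $H(\nu)\ge H(\mu)$.*

### 3.2. Consistent losses are goodness-of-fit criteria

To compare a loss across dimensions, we need the following.

**Assumption 3.4.**

1. $L(P\otimes Q)=L(P)+L(Q)$.
2. If $P\in\mathcal P_p$, $Q_k\in\mathcal P_{pn_k}$ and $W_2^2(Q_k,P^{\otimes n_k})/n_k\to0$, then $\limsup_k L(Q_k)/n_k\le L(P)$.

The second condition says that a small error per variable cannot raise the loss per variable by much. For $n_k=1$ it is upper semicontinuity.

By Lemma B.3, the assumption holds for $\sum_jE\rho(R_j)$ with $\rho$ continuous and $|\rho(r)|\le C(1+r^2)$. It also holds for $\sum_j\log\operatorname{Var}R_j$, $\sum_jH(R_j)$, $H(R)$ and $\log\det\operatorname{Cov}R$. By the triangle inequality, it holds for the squared $W_2$ distance from a law to the product of its marginals. It is preserved by nonnegative combinations.

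**Theorem 3.5.** *Let $\mathcal N\subset\mathcal P_1$ be any nonempty class, and let $L$ satisfy Assumption 3.4. Then $L$ is consistent for $\mathcal N$ if and only if there are $a\ge0$ and $b\in\mathbb R$ such that*

$$L(P)=aH(P)+bd+D(P)\qquad\text{for all }d\text{ and }P\in\mathcal P_d,\tag{3}$$

*where $D\ge0$, and $D$ vanishes on all products of members of $\mathcal N$.*

By (1), the first two terms do not depend on the fit. Minimizing a consistent loss is therefore the same as minimizing a criterion $D$ for the hypothesis that the residuals are independent with laws in $\mathcal N$. If $D$ vanishes only on product laws, every minimizer recovers an identifiable model. Sufficiency is immediate from (1), so the content of the theorem is necessity.

**Corollary 3.6.** *Let $\rho$ be continuous with $|\rho(r)|\le C(1+r^2)$. The loss $\sum_jE\rho(R_j)$ is consistent for $\mathcal N$ if and only if one of the following holds:*

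1. *$\mathcal N$ consists of a single density, proportional to $e^{-\rho/a}$ for some $a>0$.*
2. *Every member of $\mathcal N$ is concentrated on the set of minimizers of $\rho$.*

For example, the absolute loss is consistent only for Laplace noise, and the Huber loss only for the matching Huber densities. No misspecification of the shape is tolerated.

Kernel criteria such as dHSIC are continuous but not additive. For arbitrary noise, the same conclusion holds for all continuous losses in each fixed dimension. This gives a converse to Theorem 3.1 of Yao et al. (2026).

**Theorem 3.7.** *Fix $d\ge2$. A continuous loss $L:\mathcal P_d\to\mathbb R$ is consistent for $\mathcal P_1$ on $d$ variables if and only if, for some constant $c$, we have $L\ge c$ with equality on all product laws.*

### 3.3. The mean squared error

Guarantees for the MSE often restrict which noise laws may occur at the two ends of an edge. We allow any such restriction that permits equal laws.

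**Corollary 3.8.** *Let $\mathcal N\subset\mathcal P_1$ be a class of centered laws with a reflexive relation $\preceq$.*

1. *Consider the ANMs with noise laws in $\mathcal N$ in which $\mu_i\preceq\mu_j$ for every edge $i\to j$. The MSE is consistent on these models if and only if all members of $\mathcal N$ are Gaussian and $\mu\preceq\mu'$ implies $\operatorname{Var}\mu\le\operatorname{Var}\mu'$. In that case every minimizer has independent residuals.*
2. *For $\mu\in\mathcal N$, the infimum over all ANMs with i.i.d. noise $\mu$ and all fits satisfies*

$$\inf\frac{E\|R\|^2}{E\|\varepsilon\|^2}=\frac{e^{2H(\mu)}}{2\pi e\operatorname{Var}\mu}.\tag{4}$$

A fit in a correct causal order has MSE at least $E\|\varepsilon\|^2$, so a ratio below one means that a wrong order wins. Table 1 evaluates (4) for the noise laws used by Yao et al. (2026).

*Table 1.* Worst-case ratio of fitted to true MSE under identically distributed noise.

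| Noise | Gaussian | Laplace | $t(3)$ | Centered lognormal |
|---|---|---|---|---|
| Ratio | $1$ | $e/\pi\approx0.865$ | $32\pi/e^5\approx0.677$ | $1/(e^2-e)\approx0.214$ |

### 3.4. Sparse identifiable networks

The failures above are not caused by dense graphs, irregular functions or a lack of identifiability.

**Proposition 3.9.** *Suppose that $L$ is upper semicontinuous and that $L(R)<L(\varepsilon)$ for some ANM and fit. Then the same inequality holds for an identifiable ANM with the same graph and noise, with all true and fitted functions one-hidden-layer sigmoid networks.*

*Under Assumption 3.4, after adding variables whose noise laws already occur in the model, one can also require that every node have at most two parents in both graphs and that every function be additive in its arguments.*

Hence the characterizations above are unchanged if consistency is required only on identifiable neural-network models.

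## 4. Methodology

In this section we build the process of Theorem 3.1. It has a scalar hidden state, given which both directions are additive. We then show that the observations determine both mechanisms when the entropies agree.

### 4.1. A Monotone Link

Let $\mu,\nu\in\mathcal P_p$. Choose Borel maps $\varphi,\psi:[0,1]\to\mathbb R^p$ that send the uniform law to $\nu$ and to $\mu$, respectively. Let $U,V$ be uniform, $\varepsilon\sim\mu$ and $\zeta\sim\nu$, all independent. Then $\varphi(U)+\varepsilon$ and $\psi(V)+\zeta$ have the same density $\lambda=\mu*\nu$. Given that the respective sum equals $x$, the variables $U$ and $V$ have densities

$$\alpha_x(u)=\frac{\mu(x-\varphi(u))}{\lambda(x)},\qquad \beta_x(v)=\frac{\nu(x-\psi(v))}{\lambda(x)}.$$

Let $S_x:[0,1]\to[0,1]$ be a monotone map, jointly measurable in $x$ and its argument, that transports $\alpha_x$ to $\beta_x$ for $\lambda$-almost every $x$. The quantile transform is one choice. With $X=\varphi(U)+\varepsilon$, we obtain

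$$\big(X,S_X(U)\big)\overset{d}{=}\big(\psi(V)+\zeta,\;V\big).\tag{5}$$

For $p=1$ there is a simpler choice. Let $\varphi$ and $\psi$ be the quantile functions, and put $S_x(u)=C_\mu(x-\varphi(u))$, where $C_\mu$ is the distribution function of $\mu$. This map is nonincreasing. It satisfies (5) because $S_X(U)=C_\mu(\varepsilon)$ and $X-\psi(S_X(U))=\varphi(U)$ almost surely.

### 4.2. The Chain and Its Entropy Rate

With i.i.d. $\varepsilon_t\sim\mu$, iterate

$$X_t=\varphi(U_t)+\varepsilon_t,\qquad U_{t+1}=S_{X_t}(U_t),\qquad \zeta_t=X_t-\psi(U_{t+1}).\tag{6}$$

By (5), the uniform law is invariant for $U_t$, so the chain has a stationary version indexed by $\mathbb Z$. For $p=1$ and the simpler link, it is the process (2). It has two properties.

- **(P1)** $\varepsilon_t\sim\mu$ is independent of $(U_{\le t},X_{<t})$, and $U_{t+1}$ is a function of $(U_t,X_t)$.
- **(P2)** $\zeta_t\sim\nu$ is independent of $(U_{>t},X_{>t})$, and $U_t$ is almost surely a function of $(U_{t+1},X_t)$.

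(P1) holds by construction. For (P2), equation (5) makes $\zeta_t\sim\nu$ independent of $U_{t+1}$. This pair is independent of $\varepsilon_{>t}$, and $(U_{>t},X_{>t})$ is a function of $(U_{t+1},\varepsilon_{>t})$, which gives the independence. Since $\beta_x$ has no atoms, each of the countably many intervals on which $S_x$ is constant is $\alpha_x$-null. The generalized inverse of $S_{X_t}$ therefore recovers $U_t$. Note that (P2) makes the $\zeta_t$ i.i.d.

**Proposition 4.1.** *The entropy rate of $(X_t)$ is $\max\{H(\mu),H(\nu)\}$. If $H(\nu)\le H(\mu)$, then $\varphi(U_t)$ is almost surely a function of $X_{<t}$. If $H(\mu)\le H(\nu)$, then $\psi(U_{t+1})$ is almost surely a function of $X_{>t}$.*

## 5. Conclusion

Entropy is the only feature of the noise that must survive the reversal of a large additive noise model. As a result, a loss satisfying Assumption 3.4 is consistent only if it tests the fit of the whole noise model. Knowing the variances, which suffices for least squares in linear models, does not suffice in nonlinear ones. When the noise is arbitrary, minimizing residual dependence is the only consistent principle among the losses considered here.

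# A. Further discussions and limitations

**Limitations.** The mechanisms in Theorem 3.1 use the whole past or future. On finite graphs the reversal is approximate, so it does not contradict finite-dimensional identifiability. Theorem 3.5 quantifies over graphs of all sizes and does not bound the size of a counterexample. Corollary 3.8 concerns minimization of the total MSE over a class of models. It does not say that every non-Gaussian model fails, and it does not affect greedy variance-based ordering (Gao et al., 2020). All results are at the population level.

# B. Preliminary results

We use the chain rule, the Gaussian maximum-entropy bound, and subadditivity of entropy with equality exactly under independence. We also use three published facts.

- **(F1)** If $\mathcal F_k\uparrow\mathcal F$, then $I(Y;\mathcal F_k)\uparrow I(Y;\mathcal F)$. Conditional mutual information vanishes exactly under conditional independence (Pinsker, 1964).
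- **(F2)** Total variation distance is at most $\sqrt{\mathrm{KL}/2}$ (Pinsker's inequality).
- **(F3)** One-hidden-layer sigmoid networks are dense in $L^2(P)$ for every probability measure $P$ on $\mathbb R^d$ (Hornik, 1991, Theorem 1).

**Lemma B.1.** *If $\kappa=\mathrm{KL}(P\|Q)<\infty$, then $E_P|\log(dP/dQ)|\le\kappa+\sqrt{2\kappa}$.*

*Proof.* Since $\log z\le z-1$, the negative part of $\log(dP/dQ)$ has $P$-mean at most the total variation distance. Apply (F2). $\square$

**Lemma B.2.** *Let $(X_t)$ be stationary with finite second moments. Suppose that, given some $\sigma$-field containing $\sigma(X_{<0})$, the law of $X_0$ is a translate of $\mu\in\mathcal P_p$. Then*

$$h:=\lim_n\tfrac1nH(X_1,\dots,X_n)=H(X_0\mid X_{<0})=H(X_0\mid X_{>0}),$$

*and all these entropies are finite.*

*Proof.* We have $H(\mu)\le H(X_0\mid X_{-n},\dots,X_{-1})\le H(X_0)<\infty$, so finite blocks have densities and finite entropies. By stationarity, $H(X_0,\dots,X_n)-H(X_1,\dots,X_n)$ equals both $H(X_0\mid X_{-n},\dots,X_{-1})$ and $H(X_0\mid X_1,\dots,X_n)$. Let $n\to\infty$, use (F1), and take Cesàro means. $\square$

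**Lemma B.3.** *Suppose that, in each dimension, $L$ is upper semicontinuous and $L(Q)\le C(1+\int\|x\|^2dQ)$ for some $C$. Suppose also that $L(Z_1,\dots,Z_n)\le\sum_iL(Z_i)$ for every division into consecutive blocks. Then the second condition of Assumption 3.4 holds. This applies in particular to $L=H$.*

*Proof.* Fix $P\in\mathcal P_p$ and $\eta>0$. Semicontinuity near $P$ and the growth bound away from $P$ give a constant $C_\eta$ with $L(Q)\le L(P)+\eta+C_\eta W_2^2(Q,P)$ on $\mathcal P_p$. Sum over blocks, use $\sum_iW_2^2(Z_i,P)\le W_2^2(Z,P^{\otimes n})$, and let $\eta\to0$.

For the last claim, write $H(Q)=\frac p2\log2\pi+\frac12\int\|x\|^2dQ-\mathrm{KL}(Q\|N(0,I_p))$. Relative entropy is nonnegative and weakly lower semicontinuous. $\square$

# C. Proofs and discussions

## C.1. Proposition 4.1

*Proof.* Lemma B.2 applies by (P1). Properties (P1) and (P2) give

$$h-H(\mu)=I(X_0;U_0\mid X_{<0}),\qquad h-H(\nu)=I(X_0;U_1\mid X_{>0}).\tag{7}$$

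Thus $h\ge\max\{H(\mu),H(\nu)\}$. The first three steps prove the reverse inequality.

**1. Recording a quantized state.** Fix $m,k\ge1$. Put $Y=(X_0,\dots,X_{m-1})$ and $\hat U_t=\lfloor2^kU_t\rfloor$. Adjoining the discrete variables $\hat U_0,\hat U_m,\dots,\hat U_{Nm}$ cannot decrease the entropy of $(X_0,\dots,X_{Nm-1})$, where joint entropy is taken with respect to Lebesgue measure times counting measure. Apply the chain rule in time order, drop conditioning variables, and use stationarity:

$$H(X_0,\dots,X_{Nm-1})\le H(\hat U_0)+N\big[H(Y\mid\hat U_0)+H(\hat U_m\mid\hat U_0,Y)\big].$$

Dividing by $N$ and letting $N\to\infty$ gives

$$mh\le H(Y\mid\hat U_0)+H(\hat U_m\mid\hat U_0,Y).\tag{8}$$

**2. Using monotonicity.** Given $Y$, the state $U_m$ is a monotone function of $U_0$. The events $\{\hat U_0=i\}$ and $\{\hat U_m=j\}$ therefore define two partitions of the $U_0$-axis into intervals. Let $a_i$, $b_j$ and $c_{ij}$ be the conditional probabilities, given $Y$, of these intervals and their intersections.

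Each nonempty intersection is the rightmost piece of at least one of its two intervals. Charging it to that interval gives

$$\sum_{(i,j):\,c_{ij}>0}\min(a_i,b_j)\le\sum_ia_i+\sum_jb_j=2.$$

Write $a,b,c$ for the values at the realized indices. The display says that $E[\min(a,b)/c\mid Y]\le2$. By Jensen's inequality,

$$H(\hat U_m\mid\hat U_0,Y)=E\log\frac ac\le\log2+E\log^+\frac ab.$$

Let $q(Y\mid\cdot)$ denote a conditional density of $Y$, evaluated at the realized values. Both $\hat U_0$ and $\hat U_m$ are uniform on $2^k$ points, so Bayes' rule gives $a/b=q(Y\mid\hat U_0)/q(Y\mid\hat U_m)$. Substituting in (8),

$$mh\le\log2+E\max\big\{-\log q(Y\mid\hat U_0),\,-\log q(Y\mid\hat U_m)\big\}.\tag{9}$$

**3. Removing the quantization.** Factorizing forward with (P1) and backward with (P2) gives

$$q(Y\mid U_0)=\prod_{t=0}^{m-1}\mu(\varepsilon_t),\qquad q(Y\mid U_m)=\prod_{t=0}^{m-1}\nu(\zeta_t).$$

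In particular, $I(Y;U_s)<\infty$ for $s\in\{0,m\}$. The variable $\log q(Y\mid U_s)-\log q(Y\mid\hat U_s)$ is a log-likelihood ratio between two laws of $(U_s,Y)$. Its mean is $I(Y;U_s)-I(Y;\hat U_s)$, which tends to zero as $k\to\infty$ by (F1). By Lemma B.1, the variable tends to zero in $L^1$. Hence (9) yields

$$h\le\frac{\log2}m+E\max\Big\{-\frac1m\sum_{t=0}^{m-1}\log\mu(\varepsilon_t),\ -\frac1m\sum_{t=0}^{m-1}\log\nu(\zeta_t)\Big\}.$$

Each sum has i.i.d. integrable terms. As $m\to\infty$, the two averages converge in $L^1$ to $H(\mu)$ and $H(\nu)$. Therefore $h=\max\{H(\mu),H(\nu)\}$.

**4. Recovering the mechanisms.** If $H(\nu)\le H(\mu)$, then (7) shows that $X_0$ and $U_0$ are independent given $X_{<0}$. Consequently

$$\varphi(U_0)+E\varepsilon_0=E[X_0\mid U_0,X_{<0}]=E[X_0\mid X_{<0}].$$

If $H(\mu)\le H(\nu)$, the second identity in (7) gives $\psi(U_1)+E\zeta_0=E[X_0\mid X_{>0}]$ in the same way. Stationarity extends both statements to all $t$. $\square$

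## C.2. Theorem 3.1 and Corollary 3.3

*Proof of Theorem 3.1.* If such a process exists, Lemma B.2 gives $H(\mu)=H(X_0\mid X_{<0})=H(X_0\mid X_{>0})=H(\nu)$.

Conversely, suppose that the entropies agree. By Proposition 4.1, the chain (6) has $\varphi(U_t)=f(X_{<t})$ and $\psi(U_{t+1})=g(X_{>t})$ for Borel $f,g$. Properties (P1) and (P2) supply the noise laws and the independence. The two mechanisms have laws $\nu$ and $\mu$, so neither is constant. $\square$

*Proof of Corollary 3.3.* By (1), $H(R^{(n)})=nH(\mu)$. Necessity follows from Lemma B.3 with $L=H$.

Suppose that $H(\nu)\ge H(\mu)$. Take a root block equal to $\varepsilon_0\sim\mu$, and let $U_1$ be the probability transform of its first coordinate. Generate $X_1,\dots,X_{n-1}$ by (6). These blocks have the stationary law. Each $U_t$ is a Borel function of the root block and $X_1,\dots,X_{t-1}$, so we have an ANM with noise law $\mu^{\otimes n}$.

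Fit the root block by zero. For $1\le t<n$, fit $X_t$ by

$$F_t=E[\psi(U_{t+1})\mid X_{t+1},\dots,X_{n-1}].$$

This fit is acyclic. It satisfies $E\|R_t-\zeta_t\|^2=e_{n-1-t}$, where

$$e_k=E\big\|\psi(U_1)-E[\psi(U_1)\mid X_1,\dots,X_k]\big\|^2.$$

By Proposition 4.1 and martingale convergence, $e_k\to0$. The $\zeta_t$ are i.i.d. with law $\nu$. Coupling the root block with one more independent $\nu$-vector gives $W_2^2(R^{(n)},\nu^{\otimes n})\le O(1)+\sum_{k<n}e_k=o(n)$. $\square$

## C.3. Theorem 3.5 and Corollary 3.6

*Proof of Theorem 3.5.* If (3) holds, then $L(R)-L(\varepsilon)=D(R)\ge0$ by (1).

Now let $L$ be consistent. Let $\mu\in\mathcal P_p$ be a product of members of $\mathcal N$, and let $\nu\in\mathcal P_p$ have $H(\nu)\ge H(\mu)$. The fits of Corollary 3.3 satisfy $nL(\mu)\le L(R^{(n)})$. By Assumption 3.4, we obtain

$$H(\nu)\ge H(\mu)\ \Longrightarrow\ L(\nu)\ge L(\mu).\tag{10}$$

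For $P\in\mathcal P_d$, put $\pi(P)=(H(P),L(P))/d$. Let $K\subset\mathbb R^2$ be the set of all values of $\pi$, and $K_0$ the set of its values on products of members of $\mathcal N$. If $P\in\mathcal P_d$ and $Q\in\mathcal P_{d'}$, then $\pi(P^{\otimes d'}\otimes Q^{\otimes d})$ is the midpoint of $\pi(P)$ and $\pi(Q)$. Thus the closure of $K-K_0$ is convex.

Tensor powers equalize dimensions without changing $\pi$. So (10) shows that this closure misses the open quadrant $\{x>0,\ y<0\}$. By separation, there are $a,c\ge0$, not both zero, such that $cy\ge ax$ on $K-K_0$. Dilating a law produces a point with $x>0$, so $c>0$, and we may take $c=1$.

Consequently, each value of $(L-aH)/d$ on a product from $\mathcal N$ is a lower bound for all its values. It therefore equals one constant $b$ on these products and is at least $b$ everywhere. This is (3). $\square$

*Proof of Corollary 3.6.* In the first case, (3) holds with $D(P)=a\,\mathrm{KL}(P\|\mu^{\otimes d})$, where $\mathcal N=\{\mu\}$. In the second case, consistency is immediate.

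Conversely, (3) with $d=1$ says that every $\mu\in\mathcal N$ minimizes $\int\rho\,d\nu-aH(\nu)$ over $\nu\in\mathcal P_1$, with minimum $b$. If $a=0$, then $\int\rho\,d\mu=\inf\rho$, which is the second case. If $a>0$, test with $\nu\propto e^{-\rho/a}1_{[-M,M]}$ and let $M\to\infty$. This gives $Z=\int e^{-\rho/a}<\infty$ and $b\le-a\log Z$. Since also $b=a\,\mathrm{KL}(\mu\|e^{-\rho/a}/Z)-a\log Z$, we get $\mu=e^{-\rho/a}/Z$. $\square$

## C.4. Theorem 3.7

*Proof.* Sufficiency is immediate. For necessity, we show that $L(P)\le L(Q)$ whenever $P$ is a product law and $Q$ has the same marginal in some coordinate, say the last.

Fix $\delta>0$, and take a finitely supported $Q'$ with $W_2(Q,Q')\le\delta$. Let $A$ have the last marginal of $Q'$, let $\varepsilon'\sim P_1\otimes\dots\otimes P_{d-1}$, and let $U$ be uniform on $[0,1)$, all independent. Since $\varepsilon'$ has no atoms, there are a Borel function $M=M(\varepsilon')$ with finitely many integer values, and maps $u,v$, such that

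$$(u(M,A),A)\sim Q',\qquad E\|v(M)-\varepsilon'\|^2\le\delta^2.$$

Consider the ANM with $X_{<d}=\varepsilon'$ and $X_d=\eta M(X_{<d})+\varepsilon_d$, where $\varepsilon_d=A+\eta U$. For small $\eta>0$, the value of $X_d$ determines both $A$ and $M$. So there is a fit with root $X_d$ and residuals

$$R_{<d}=\varepsilon'-v(M)+u(M,A),\qquad R_d=X_d.$$

For small $\eta$, the noise law is within $2\delta$ of $P$ and the residual law is within $3\delta$ of $Q$. Consistency and continuity give $L(P)\le L(Q)$.

Two product laws that share a marginal thus have equal loss. Any two product laws share a marginal with a common third, so $L$ equals a constant $c$ on products. Comparing $Q$ with the product of its marginals gives $L(Q)\ge c$. $\square$

## C.5. Corollary 3.8

*Proof.* **Part 1, necessity.** By reflexivity, the MSE is consistent for each singleton $\{\mu\}\subset\mathcal N$. Corollary 3.6 makes $\mu$ Gaussian.

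Suppose that an edge $1\to2$ is allowed with variances $\sigma_1^2>\sigma_2^2$. We use the standard linear example (e.g., Chen et al., 2023). Take $X_2=\beta X_1+\varepsilon_2$ with $v=\operatorname{Var}X_2\in(\sigma_2^2,\sigma_1^2)$. The reversed linear fit has MSE $v+\sigma_1^2\sigma_2^2/v<\sigma_1^2+\sigma_2^2$.

**Part 1, sufficiency.** For any fit, put $\delta_j=H(R_j)-H(\varepsilon_j)$. The maximum-entropy bound gives

$$ER_j^2\ge\sigma_j^2e^{2\delta_j}\ge\sigma_j^2(1+2\delta_j).\tag{11}$$

For $s\ge0$, the set $A=\{j:\sigma_j^2>s\}$ contains the children of its members. Hence $X_{A^c}$ is independent of $\varepsilon_A$. Given $X_{A^c}$, the maps from $X_A$ to $R_A$ and to $\varepsilon_A$ are volume-preserving bijections. Therefore

$$\sum_{j\in A}H(R_j)\ge H(R_A\mid X_{A^c})=H(\varepsilon_A\mid X_{A^c})=\sum_{j\in A}H(\varepsilon_j).$$

Integrating over $s$ gives $\sum_j\sigma_j^2\delta_j\ge0$, so (11) proves consistency. Equality forces every $\delta_j$ to vanish. Then $\sum_jH(R_j)=H(R)$ by (1), so the residuals are independent.

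**Part 2.** The maximum-entropy bound and (1) give $E\|R\|^2/d\ge e^{2H(\mu)}/(2\pi e)$. For the converse, apply Corollary 3.3 with $\nu$ the centered Gaussian of entropy $H(\mu)$. Then $E\|R^{(n)}\|^2/n\to\operatorname{Var}\nu=e^{2H(\mu)}/(2\pi e)$. $\square$

## C.6. Proposition 3.9

**Lemma C.1.** *In an ANM, replace $f_j$ by functions $f_j^n$ of the same parents with $E|f_j^n(X)-f_j(X)|^2\to0$, keeping the noise. Suppose that the mechanisms of all proper descendants of $j$ are bounded. Then the new vectors $X^n$ converge to $X$ in total variation and in $L^2$, and $\chi(X^n)\to\chi(X)$ in $L^2$ for every bounded Borel $\chi$.*

*Proof.* The $L^1$ distance between the joint densities is

$$E\int\big|\mu_j(z-f_j^n(X))-\mu_j(z-f_j(X))\big|\,dz.$$

It tends to zero by continuity of translation in $L^1$.

If random vectors converge both in probability and in total variation, then any bounded Borel function of them converges in $L^2$. To see this, approximate the function by a bounded continuous one in $L^2$ of the limit law. Applying this observation along the causal order proves the remaining claims. $\square$

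*Proof of Proposition 3.9.* By upper semicontinuity, the strict inequality survives any sufficiently small $L^2$ change of the residuals. We make finitely many such changes.

**1. Networks.** Using (F3), replace each $F_j$ by a sigmoid network. Then replace the $f_j$ by networks in reverse causal order, using Lemma C.1. All functions are now bounded and continuous.

**2. Two parents.** This step is used only under Assumption 3.4. Clip the inputs of all networks to a large interval, which changes the residuals by arbitrarily little. Each network is then computed by a finite circuit with gates $u(y)+v(z)$, where $u,v$ are bounded and continuous and $y,z$ are inputs or earlier gates.

For every gate of every true or fitted network, add a variable

$$Z=\kappa\,[u(y)+v(z)]+\varepsilon',$$

with fresh noise $\varepsilon'\sim\mu_1$. Later gates read its value as $Z/\kappa$. Each original function is replaced by $Z/\kappa$ for its output gate, clipped to a fixed interval containing the range of that function. The fit uses the true mechanisms for all new variables.

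Both graphs stay acyclic. In the true graph, the gates of $f_j$ lie between the former parents of $j$ and $j$, while the gates of $F_j$ have no original variable as a descendant. In the fitted graph these roles are exchanged.

As $\kappa\to\infty$, the original residuals converge pointwise, with uniformly bounded error, to their former values. The new residuals equal the new noise variables, which are independent of those values. Additivity and semicontinuity preserve the strict inequality for large $\kappa$.

**3. Marking the edges.** Call a true edge $i\to j$ *marked* if there are $c,y$ and $\eta>0$ with $P(X_j>y)>0$ and

$$P\big(|X_i-c|\le\eta\mid X_j>y\big)>\sup_{\chi\text{ Borel}}P\big(|X_i-\chi(X_{-i})|\le\eta\big).\tag{12}$$

This condition is open in total variation.

To mark an edge, let $|f_j|\le M$, and take $c$ in the support of $X_i$. Write $J=[c-\eta,c+\eta]$ and $w=P(X_i\in J)$. Since $X_i$ has no atoms and $\varepsilon_j$ has finite variance, we can let $y\to\infty$ and $\eta\to0$ so that

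$$P(|\varepsilon_j|\ge y-M)=o(w),\qquad w=o(y^{-2}).$$

Add $2y\,1_J(x_i)$ to $f_j$. This change tends to zero in $L^2$, so Lemma C.1 applies. The left side of (12) tends to one. The right side tends to zero, because the unperturbed conditional laws of $X_i$ given $X_{-i}$ have densities and the perturbation vanishes in total variation.

Mark the edges one at a time, keeping the earlier marks. Then approximate the functions by networks again as in Step 1, one univariate summand at a time if Step 2 was used. The marks and the strict inequality persist.

**4. Identifiability.** Take any fit with independent residuals, and let $i$ be a sink of its graph. Then $X_{-i}$ is a function of $R_{-i}$, and so is independent of $R_i$. If $i$ had a true child $j$, the left side of (12) would be at most $\sup_{c'}P(|R_i-c'|\le\eta)$. This is at most the right side, a contradiction.

Hence $i$ is also a true sink. Conditioning $X_i$ on $X_{-i}$ shows that $F_i(X)-f_i(X)$ is constant. Removing $i$ leaves the other edges marked, since the supremum in (12) can only decrease. Induction on the number of nodes completes the proof. $\square$
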